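\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\mc}{\operatorname{mc}}

\title{Computing the Graver complexity of a graph is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that computing the Graver complexity, or the Markov complexity, of a planar bipartite graph is NP-hard. For general bipartite graphs with $m$ edges, approximation within a factor $\alpha^m$ is NP-hard for every constant $\alpha$. We also determine, up to a factor $C^m$, the Graver complexity of every connected integer matrix with $m$ columns in which each column is repeated sufficiently often. For graphs a polylogarithmic number of repetitions suffices. As a consequence, primitive relations on circuits can miss the Graver complexity of a non-bipartite graph by an unbounded factor in the exponent.
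\end{abstract}

\section{Introduction and the main results}

The Graver complexity $g(A)$ of an integer matrix $A$, introduced by Santos and Sturmfels \cite{SS}, bounds the number of layers in a Graver basis element of any Lawrence lifting of $A$. Applied to the incidence matrix, it gives an invariant $g(G)$ of a graph, which arises in multicommodity flows and in three-way contingency tables (\cite{BO}, \cite[Section 4.2]{Onn}). Exponential lower bounds for complete bipartite graphs were proved by Berstein and Onn \cite{BO}, Kudo and Takemura \cite{KT}, and Finhold and Hemmecke \cite{FH}. All of them come from explicit primitive relations on circuits. Exact values are scarce, and even $K_{3,4}$ long resisted computation \cite{FH}.

This work raises three questions. Can the Graver complexity of a graph be computed or estimated efficiently? What determines its size? Do relations on circuits always reveal that size? We answer the first and the third, and we answer the second for matrices with repeated columns. Definitions are collected in Section \ref{sec:pre}. Logarithms are to base $2$, and $C,C_0,C_1,\dots$ and the constants in $O(\cdot)$ are absolute.

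\begin{Theorem}\label{thm:hard}
Let the input be a simple bipartite graph $G$ with $m$ edges.
\begin{enumerate}
\item[(i)] Deciding whether $g(G)\ge K$, for an integer $K$ given in binary, is NP-hard even if $G$ is planar.
\item[(ii)] For every constant $\alpha>1$, approximating $g(G)$ within a factor $\alpha^m$ is NP-hard.
\item[(iii)] For $0<\varepsilon<1$, no polynomial time algorithm approximates $g(G)$ within a factor $2^{m(\log m)^{1-\varepsilon}}$, unless every problem in NP is solvable in quasi-polynomial time.
\end{enumerate}
The same statements hold for the Markov complexity. Planarity is not claimed in (ii) and (iii).
\end{Theorem}

We always have $g(G)\le 2^{O(m\log m)}$, so (iii) comes close to excluding every nontrivial estimate. Hardness of recognizing Graver basis elements of general matrices was shown by Cifuentes and Onn \cite{CO}. For a bipartite graph those elements are just the cycles, and the difficulty has a different source.

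The source is explained by our second theorem. Call a matrix $A$ with $m\ge2$ columns \emph{connected} if any two columns lie in the support of a common element of its Graver basis $\G(A)$. Equivalently, its column matroid is connected. Put $\gamma(A)=\max\{\|x\|_\infty : x\in\G(A)\}$ and
\[
E(A)=\min\Bigl\{\prod_{j=1}^m\lambda_j \Bigm| \lambda_j>0,\ \ \sum_{j=1}^m \frac{x_j^2}{\lambda_j^2}\le1\ \text{ for all }x\in\G(A)\Bigr\}.
\]
This is the product of the semi-axes of the smallest axis-parallel ellipsoid containing $\G(A)$.

\begin{Theorem}\label{thm:formula}
Every connected integer matrix $A$ with $m$ columns satisfies $g(A)\le C^mE(A)$. If every column of $A$ occurs at least $(\log(m\gamma(A)))^3$ times, then
\[
C^{-m}E(A)\le g(A)\le C^mE(A).
\]
\end{Theorem}

For incidence matrices $\gamma(A)\le2$, and repeated columns are parallel edges. The closest earlier result that we know is that of Alon and Vu \cite{AV} on ill-conditioned $0/1$ matrices. In effect it gives the value $n^{(1/2+o(1))n}$ for a cycle of $n$ doubled edges.

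Finally, let $c(G)$ be the largest sum of coefficients in a primitive relation on circuits of the incidence matrix of $G$. This is the best lower bound for $g(G)$ that the criterion used in \cite{BO,KT} can give.

\begin{Theorem}\label{thm:circuits}
For infinitely many $m$ there is a simple non-bipartite graph $G$ with $m$ edges such that
\[
g(G)\ge m^{m/7}\qquad\text{and}\qquad c(G)\le(\log m)^{m/5}.
\]
\end{Theorem}

Section \ref{sec:pre} fixes notation and states the known results that we use. The theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:disc} discusses their limits.

\section{Preliminaries}\label{sec:pre}

Write $u\sqsubseteq v$ if $u_jv_j\ge0$ and $|u_j|\le|v_j|$ for all $j$. The \emph{Graver basis} $\G(A)$ consists of the $\sqsubseteq$-minimal nonzero vectors of $\ker_\Z(A)$, and it generates this lattice. It contains the \emph{circuits}, which are the nonzero kernel vectors with minimal support and coprime entries.

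The kernel of the Lawrence lifting $A^{(h)}$ consists of the tuples $(z^1,\dots,z^h)$ with $Az^i=0$ and $\sum_i z^i=0$. The \emph{type} of a tuple is the number of its nonzero blocks. The \emph{Graver complexity} $g(A)$ is the largest type occurring in $\G(A^{(h)})$ for any $h$. A \emph{fiber} of a matrix is the set of nonnegative integer vectors with a given image. The \emph{Markov complexity} $\mc(A)$ is the least $k$ such that kernel vectors of type at most $k$ connect every fiber of every $A^{(h)}$. We have $\mc(A)\le g(A)$.

Call a sequence of vectors \emph{minimal} if it sums to zero and no nonempty proper subsequence does. We use the formula of Santos and Sturmfels in the following form.

\begin{Prop}[\cite{SS}]\label{prop:SS}
The Graver complexity $g(A)$ is the largest length of a minimal sequence of elements of $\G(A)$.
\end{Prop}

Hence deleting columns does not increase $g$. Also, $g$ is preserved by any isomorphism of kernels that maps one Graver basis onto the other.

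A relation $\sum_{i=1}^k h_ix^i=0$ is \emph{primitive} if the $h_i$ are coprime positive integers and any $k-1$ of the $x^i$ are linearly independent. Its \emph{length} is $\sum_i h_i$. By Proposition \ref{prop:SS}, a primitive relation on elements of $\G(A)$ has length at most $g(A)$. The next bound is the usual determinant bound (cf.\ \cite{SS}), with weights.

\begin{Prop}\label{prop:had}
Let $A$ have $m$ columns and let $X\subseteq\G(A)$. Suppose that $\lambda_1,\dots,\lambda_m\ge1$ satisfy $\sum_jx_j^2/\lambda_j^2\le1$ for all $x\in X$. Then every primitive relation on elements of $X$ has length at most $(m+1)\prod_j\lambda_j$. If $X=\G(A)$, then
\[
g(A)\le|\G(A)|\,(m+1)\prod_j\lambda_j .
\]
\end{Prop}

\begin{proof}
A primitive relation has at most $m+1$ terms. By Cramer's rule each coefficient is at most the absolute value of a minor of the matrix formed by its vectors. After dividing row $j$ by $\lambda_j$, Hadamard's inequality bounds this minor by $\prod_j\lambda_j$.

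The multiplicity vector of a minimal sequence is a nonnegative combination of at most $|\G(A)|$ primitive relations, by Carath\'eodory's theorem. Minimality forces every coefficient of this combination to be at most $1$.
\end{proof}

Suppose that $A$ has no zero column and that $\hat A$ is obtained by repeating its columns. A \emph{lift} of $x\in\G(A)$ is obtained by distributing each $x_j$ among the copies of column $j$, in integer parts of the same sign or zero. A \emph{difference} has entries $1$ and $-1$ in two copies of one column and is zero elsewhere.

\begin{Prop}\label{prop:lift}
The set $\G(\hat A)$ consists of the differences and the lifts of the elements of $\G(A)$.
\end{Prop}

\begin{proof}
Differences are $\sqsubseteq$-minimal, and a kernel vector with opposite signs in two copies of a column lies above a difference. For any other kernel vector $z$, let $x$ be obtained by summing over the copies of each column. Summing maps the kernel vectors below $z$ onto the kernel vectors below $x$. Only $0$ maps to $0$, and only $z$ maps to $x$. Thus $z$ is minimal exactly when $x$ is.
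\end{proof}

We write $A[q]$ for the matrix in which every column of $A$ is repeated $q$ times.

For the incidence matrix of a digraph, the Graver basis consists of the signed incidence vectors of the cycles of the underlying multigraph. Its Graver complexity is therefore unchanged by reversing or subdividing edges. The incidence matrix of a bipartite graph has the same kernel as that of the digraph obtained by directing all edges from one side to the other.

For a general undirected graph, Graver basis elements have entries of absolute value at most $2$. Each circuit is supported on an even cycle, or on two odd cycles joined by a path, which may have length zero (\cite{Vi}, \cite{RTT}).

\begin{Example}\label{ex:cycle}
Let $Z_p$ be the incidence matrix of a directed cycle with $p$ edges. Then $\G(Z_p)=\{\pm(1,\dots,1)\}$, so $g(Z_p)=2$ and $E(Z_p)=p^{p/2}$. A lift in $Z_p[q]$ selects one edge from each of the $p$ parallel classes.
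\end{Example}

We need three results from other fields.

\begin{Prop}[Iwaniec \cite{Iw}]\label{prop:iw}
For every integer $b\ge1$, any $\lceil C_0(\log 2b)^2\rceil$ consecutive integers include one that is coprime to $b$.
\end{Prop}

\begin{Prop}[Kulkarni, Reis and Rothvoss \cite{KRR}]\label{prop:krr}
Let $z^1,\dots,z^k$ have norm at most $1$ in an $m$-dimensional Euclidean space. There are random signs $\epsilon_1,\dots,\epsilon_k$ such that every partial sum $\sum_{l\le i}\epsilon_lz^l$ is $O(1)$-subgaussian. In particular its expected squared norm is $O(m)$.
\end{Prop}

\begin{Prop}\label{prop:np}
(a) Deciding whether a planar cubic graph has a Hamiltonian cycle is NP-hard \cite{GJT}.

(b) For some $\delta>0$ it is NP-hard to distinguish Hamiltonian graphs on $f$ vertices from graphs whose $f$ vertices cannot be covered by fewer than $\delta f$ vertex-disjoint paths.
\end{Prop}

Part (b) is the hardness of the travelling salesman problem with distances one and two. It follows from \cite{PY} and the PCP theorem \cite{ALMSS}; see \cite{KMR}.

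\section{Proofs of the main theorems}\label{sec:proof}

As in \cite{BO,KT,FH}, we build a long relation by a recursion that uses new columns at each step. Those recursions multiply a single relation by a number. Ours multiplies $d$ quantities at once by a $d\times d$ matrix, and so gains a determinant at each step. The result is a large finite abelian group. A short final construction makes this group cyclic, which turns its order into a coefficient of a primitive relation.

Let $A$ be connected with $n$ columns, and number the copies of each column in $A[q]$ by $0,\dots,q-1$. For $1\le j\le n$ and $1\le a<q$ introduce a symbol $y_{j,a}$, called a \emph{generator in column $j$}. The following equations are called \emph{admissible}:
\begin{enumerate}
\item[(A1)] $y_{j,a}=y_{j,b}$, where $a\ne b$;
\item[(A2)] $\sum_{j,a}c_{j,a}y_{j,a}=0$ with integer coefficients, provided that some $x\in\G(A)$ satisfies $c_{j,a}x_j\ge0$ and $\sum_a|c_{j,a}|\le|x_j|$ for all $j,a$.
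\end{enumerate}
In particular $y_{j,a}=0$ is admissible.

\begin{Lemma}\label{lem:order}
Suppose that a generator has finite order $D$ in the abelian group presented by the $y_{j,a}$ and a set of admissible equations. Then $g(A[q])\ge D$.
\end{Lemma}

\begin{proof}
We may assume $D\ge2$. Forgetting the copies numbered $0$ maps $\ker_\Z(A[q])$ onto the free abelian group on the generators. The kernel of this map is generated by the lifts supported on the copies numbered $0$.

An equation (A1) is the image of a difference. An equation (A2) is the image of a lift of $x$, with the unused part of $x_j$ placed on copy $0$. So the presented group is the quotient of $\ker_\Z(A[q])$ by the span of some set $S\subseteq\G(A[q])$. The given generator is the class of a difference $u$.

Take a minimal subset of $S$ whose rational span contains $u$. After changing signs, this subset and $u$ satisfy a primitive relation. The coefficient of $u$ in it is a positive multiple of $D$.
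\end{proof}

\begin{Lemma}\label{lem:cyclic}
Let $M$ be a nonsingular $d\times d$ integer matrix with entries of absolute value at most $\mu$. Put $\Lambda=\log(2d\mu)$ and $R=C_1(d\Lambda)^4$. After permuting the rows, we can add integers of absolute value at most $R$ to the entries $(i+1,i)$, $1\le i<d$, so that the resulting matrix $M'$ has the following property. The unit vector $e_d$ has finite order at least $|\det M|$ in $\Z^d$ modulo the rows of $M'$.
\end{Lemma}

\begin{proof}
Permute the rows so that all leading principal minors $b_1,\dots,b_d$ are nonzero. Let $\Gamma_i$ be $\Z^i$ modulo the rows of the leading $i\times i$ block of the current matrix. We modify the entries in order, maintaining three conditions before step $i$: all $b_l$ are nonzero, $|b_d|\ge|\det M|$, and $e_i$ generates $\Gamma_i$. They hold for $i=1$.

At step $i$ the group $\Gamma_i$ is cyclic of order $|b_i|$. The first $i$ entries of row $i+1$ represent some multiple $ae_i$ in it. Add $k$ to the entry $(i+1,i)$. Then
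\[
\Gamma_{i+1}/\langle e_{i+1}\rangle\cong\Gamma_i/\langle(a+k)e_i\rangle .
\]
Hence $e_{i+1}$ generates $\Gamma_{i+1}$ whenever $a+k$ is coprime to $b_i$.

The minors $b_1,\dots,b_i$ do not change. The others are affine functions of $k$ that are nonzero at $k=0$, so at most $d$ values of $k$ make one of them vanish. On at least one of the half-lines $k\ge0$ and $k\le0$, the value $|b_d|$ is at least its value at $k=0$. By Proposition \ref{prop:iw} this half-line contains a suitable $k$ with
\[
|k|\le(d+1)\lceil C_0(\log 2|b_i|)^2\rceil .
\]
Since $|b_i|\le(d(\mu+R))^d$, we have $\log2|b_i|\le d(\Lambda+\log 2R)$. Thus $|k|=O(d^3\Lambda^2(\log C_1)^2)$, which is at most $R$ if $C_1$ is large enough. After step $d-1$, the vector $e_d$ generates a group of order $|b_d|\ge|\det M|$.
\end{proof}

A \emph{scheme} of size $d$ consists of a map $\kappa:\{1,\dots,d\}\to\{1,\dots,n\}$ and a nonsingular $d\times d$ integer matrix $B$, subject to one condition. The $d$ equations $y'=By$ must be admissible when $y_1,\dots,y_d,y'_1,\dots,y'_d$ are distinct generators with $y_i,y'_i$ in column $\kappa(i)$. The \emph{width} of the scheme is $\max_j|\kappa^{-1}(j)|$.

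A \emph{triple} consists of three columns $j_1,j_2,j_3$, not necessarily distinct, in the support of some $x\in\G(A)$, such that
\[
\epsilon_1e_{j_1}+\epsilon_2e_{j_2}+\epsilon_3e_{j_3}\sqsubseteq x,\qquad\text{where }\epsilon_i=\operatorname{sign}x_{j_i}.
\]
Two triples are \emph{disjoint} if they have no column in common.

\begin{Lemma}\label{lem:rec}
Let $A$ be connected and have $v\ge1$ pairwise disjoint triples. Let $(\kappa,B)$ be a scheme of size $d$ and width $w$, with entries of absolute value at most $\beta$. If $\tau\ge1$ is an integer and
\[
q\ge w(\tau+1)+C_2\lceil d/v\rceil\log(2d\beta\tau),
\]
then $g(A[q])\ge|\det B|^\tau$.
\end{Lemma}

\begin{proof}
Choose disjoint $d$-tuples $y^0,\dots,y^\tau$ of generators, with $y^s_i$ in column $\kappa(i)$. Impose $y^{s+1}=By^s$ for $0\le s<\tau$. This uses at most $w(\tau+1)$ generators in each column and gives $y^\tau=B^\tau y^0$.

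Until the last step, every further equation will contain exactly one previously unused generator, with coefficient $\pm1$. Such an equation merely defines that generator as an integer combination of $y^0_1,\dots,y^0_d$.

We claim that a triple can add and subtract. Say that a combination $\xi$ is \emph{held at position $i$} if some generator in column $j_i$ equals $\epsilon_i\xi$. By (A2), each of the following operations needs one new generator:
\begin{itemize}
\item if $\xi$ is held at one position, put $-\xi$ at another;
\item if $\xi$ and $\xi'$ are held at two different positions, put $-\xi-\xi'$ at the third.
\end{itemize}
Five operations of the first kind put both $\xi$ and $-\xi$ at all three positions. Moreover, any generator outside column $j_1$ can be copied into that column up to sign, by an equation (A2), because $A$ is connected. Thus a sum or difference of two generators can be formed, up to a known sign, with $O(1)$ new generators in the columns of the triple.

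Apply Lemma \ref{lem:cyclic} to $M=B^\tau$ with $\mu=(d\beta)^\tau$. Then $\log R=O(\log(2d\beta\tau))$. Each coordinate of $M'y^0$ has the form $y^\tau_l+ky^0_i$ with $|k|\le R$. By doubling and adding, one triple forms it with $O(\log R)$ new generators. Assign at most $\lceil d/v\rceil$ coordinates to each triple. The hypothesis on $q$ provides enough generators when $C_2$ is large.

Finally set the $d$ generators holding these coordinates equal to zero. The presented group is the direct sum of a free group and $\Z^d$ modulo the rows of $M'$. In it $y^0_d$ has finite order at least $|\det B|^\tau$, and Lemma \ref{lem:order} applies.
\end{proof}

We first apply this recursion to a random scheme.

\begin{proof}[Proof of Theorem \ref{thm:formula}]
Call $\lambda$ \emph{feasible} for a matrix if it satisfies the constraints in the definition of $E$. For a connected matrix every feasible $\lambda$ has all $\lambda_j\ge1$.

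\emph{Upper bound.} We use the rearrangement of Chobanyan \cite{Ch}. Take an optimal $\lambda$ and the Euclidean norm $\|z\|^2=\sum_jz_j^2/\lambda_j^2$. Let $z^1,\dots,z^k$ be a minimal sequence in $\G(A)$ with $k=g(A)$. Order it so that the root mean square $S$ of the norms of its partial sums $s_1,\dots,s_k$ is as small as possible. By Proposition \ref{prop:krr} there are signs whose signed partial sums $s'_i$ have root mean square norm $S'=O(\sqrt m)$.

List the terms with sign $+$ in order, followed by the terms with sign $-$ in reverse order. The nonzero partial sums of this list have the form $(s_i+s'_i)/2$ or $-(s_i-s'_i)/2$, and each index $i$ occurs at most once. Hence $S\le(S+S')/2$, so $S\le S'$.

By minimality the $s_i$ are distinct. At least half of them satisfy $\|s_i\|^2\le2S^2=O(m)$. Therefore
\[
\frac k2\le e^{2S^2}\sum_{z\in\Z^m}e^{-\|z\|^2}\le e^{2S^2}\prod_j(1+\sqrt\pi\,\lambda_j)\le2^{O(m)}E(A).
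\]

\emph{Reduction to equal multiplicities.} Put $\gamma=\gamma(A)$, $L=\log(m\gamma)$ and $q=\lfloor L^2\rfloor$. Suppose that $A$ has $s$ classes of equal columns, each of size at least $L^3$. If $s=1$ then $E(A)\le2^{m/2}$ and the lower bound is trivial. So let $s\ge2$.

Form $A'$ by keeping $\lfloor a/q\rfloor$ columns from each class of size $a$. By Proposition \ref{prop:lift} it is connected. It has $n\le m/q$ columns, and $g(A)\ge g(A'[q])$.

Take an optimal vector for $A'$, and let $\nu$ be its smallest entry in a given class. Assign the value $\sqrt2\min(\nu,\gamma\sqrt m)$ to every column of $A$ in that class. By Proposition \ref{prop:lift} this assignment is feasible for $A$. Since $sqL\le m$, we obtain
\begin{equation}\label{eq:red}
E(A)\le2^{m/2}E(A')^q(\gamma\sqrt m)^{sq}\le2^{O(m)}E(A')^q .
\end{equation}

\emph{Choice of a scheme.} Take a maximal family of $v$ disjoint triples of $A'$. Let $U$ be the set of their columns and $d=|U|\le3v$. By maximality $\sum_{j\notin U}|x_j|\le2$ for all $x\in\G(A')$. If $v=0$, then $E(A')\le2^n$ and we are done by \eqref{eq:red}.

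Otherwise, as in optimal design \cite{KW}, choose a random $x\in\G(A')$ whose distribution maximizes $\prod_{j\in U}\sigma_j^2$, where $\sigma_j^2=\mathbb E x_j^2$. Differentiating towards a point mass gives $\sum_{j\in U}z_j^2/\sigma_j^2\le d$ for all $z\in\G(A')$. Hence the choice $\lambda_j^2=2d\sigma_j^2$ on $U$ and $\lambda_j^2=8$ off $U$ is feasible, and
\[
E(A')^2\le8^n\prod_{j\in U}d\sigma_j^2 .
\]

Restrict $x$ to $U$ and replace each entry by zero independently with probability $1/2$. The second moment matrix $\Sigma$ of the resulting vector satisfies $\Sigma\succeq\frac14\operatorname{diag}(\sigma_j^2)$. Let $B_0$ have $d$ independent rows with this distribution. Expanding the determinant gives
\[
\mathbb E(\det B_0)^2=d!\det\Sigma\ge(4e)^{-d}\prod_{j\in U}d\sigma_j^2 .
\]
Fix an outcome with $|\det B_0|\ge10^{-n}E(A')$.

After permuting and negating rows, we may assume that the rows $c^i$ of $B_0$, indexed by $i\in U$, satisfy $c^i_i\ge1$. Write $c^i=(c^i-e_i)+e_i$ and expand the determinant by multilinearity. We find a matrix $B$ whose $i$-th row is $-(c^i-e_i)$ or $e_i$, with
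\[
|\det B|\ge20^{-n}E(A').
\]
The equation $y'_i+(c^i-e_i)\cdot y=0$ is of type (A2), and $y'_i=y_i$ is of type (A1). So $B$ is a scheme of width $1$ on $U$, with entries of absolute value at most $\gamma$.

\emph{Conclusion.} Put $\tau=q-\lceil C_3L\rceil$ with $C_3$ large. If $\tau\ge1$, then $\log(2d\gamma\tau)\le2L$, and Lemma \ref{lem:rec} gives
\[
g(A'[q])\ge20^{-m}E(A')^\tau .
\]
For $\tau\le0$ this inequality is trivial. Finally $E(A')\le(\gamma\sqrt n)^n\le2^{nL}$, so
\[
E(A')^{q-\tau}\le2^{O(nL^2)}\le2^{O(m)} .
\]
Together with \eqref{eq:red}, this proves the lower bound.
\end{proof}

For planar graphs we must detect the loss of a single edge from a long cycle. This needs a bound with the correct leading constant, which we obtain from the lines of an affine plane.

\begin{Lemma}\label{lem:plane}
For every prime $p$ we have $g(Z_p[p^2])^{2/p^3}\ge p-O(\sqrt p)$.
\end{Lemma}

\begin{proof}
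We may assume that $p$ is large. Index the columns of $Z_p$ by $\mathbb F_p$. Index a scheme by the pairs $(i,a)\in\mathbb F_p^2$, with $\kappa(i,a)=i$ and equations
\[
y'_{(i,a)}+\sum_{j\ne i}y_{(j,\,a+ij)}=0 .
\]
Each equation uses every column exactly once, so it is admissible.

Let $\omega=e^{2\pi\sqrt{-1}/p}$. The Fourier transform in $a$ makes $B$ block diagonal, with blocks $-(F_k-D_k)$ for $k\in\mathbb F_p$. Here $F_k=(\omega^{kij})_{i,j}$ and $D_k$ is its diagonal part. For $k\ne0$ both $F_k/\sqrt p$ and $D_k$ are unitary, so all singular values of the block are at least $\sqrt p-1$. For $k=0$ its determinant is $\pm(p-1)$. Thus
\[
|\det B|\ge(\sqrt p-1)^{p(p-1)} .
\]

Apply Lemma \ref{lem:rec} with $q=d=p^2$, $w=p$, $\beta=1$, $v=\lfloor p/3\rfloor$ and $\tau=p-O(\log p)$. It gives
\[
\frac2{p^3}\log g(Z_p[p^2])\ge\frac{2\tau(p-1)}{p^2}\log(\sqrt p-1)\ge\log p-O(p^{-1/2}).\qedhere
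\]
\end{proof}

\begin{Lemma}\label{lem:reduce}
Let $H$ be a loopless graph with $n\ge2$ edges, of which $k\ge1$ are marked. Let $\theta k$ be the largest number of marked edges on a cycle. In polynomial time we can construct a prime $p\in[n^4,2n^4]$ and a simple bipartite graph $G$ with at most $3p^3$ edges, such that:
\begin{enumerate}
\item[(a)] $G$ is planar if $H$ is, and $\mc(G)=g(G)$;
\item[(b)] the number $\rho=g(G)^{2/p^3}/p$ satisfies $\rho\le\theta+O(n^{-2})$;
\item[(c)] if $\theta=1$, then $\rho\ge1-O(n^{-2})$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Find $p$ by direct search. Replace each marked edge by a path of $\lfloor p/k\rfloor$ or $\lceil p/k\rceil$ edges, using $p$ edges in all. Replace each of these by $p^2$ parallel edges. Call the result $G'$, and orient it arbitrarily. Let $G$ be the undirected graph obtained by subdividing every edge of $G'$ once. Then $G$ is simple and bipartite, and it is planar if $H$ is. It has at most $2(p^3+n)\le3p^3$ edges, and $g(G)=g(G')$.

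Every cycle of $G'$ has at most $\theta p+2n$ edges, and there are at most $2^np^{2p}+p^5$ cycles. Proposition \ref{prop:had} gives
\[
g(G')\le2^{O(p\log p)}(\theta p+2n)^{p^3/2},
\]
which implies (b).

If $\theta=1$, keep only the part of $G'$ that comes from a cycle through all marked edges. After a suitable orientation, forgetting the unmarked edges maps its kernel isomorphically onto that of $Z_p[p^2]$, and it maps cycles bijectively to cycles. So (c) follows from Lemma \ref{lem:plane}.

For the Markov complexity we argue as in \cite{HS}. Take a minimal sequence $z=(z^1,\dots,z^h)$ of signed cycles of $G$ with $h=g(G)$. Write $z=z^+-z^-$ for its decomposition into positive and negative parts. Every edge of $G$ has an end of degree two, so every cycle is chordless. In any point of the fiber of $z^+$, the $i$-th block is therefore one of the two perfect matchings of the cycle $z^i$. The $z^i$ for which this block differs from that of $z^+$ must sum to zero. By minimality the fiber is $\{z^+,z^-\}$, and hence $\mc(G)\ge h$.
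\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
By Lemma \ref{lem:reduce}(a) it suffices to treat $g$. We may assume that all input graphs are large.

(i) Given a planar cubic graph, replace every vertex by a triangle and mark one edge of each triangle. This gives a planar graph $H$ with $n$ edges. Only three edges leave a triangle, so a cycle enters it at most once. Any two corners are joined inside the triangle by a path through its marked edge. Thus $\theta=1$ if the given graph is Hamiltonian, and $\theta\le1-1/n$ otherwise. By Lemma \ref{lem:reduce}, the graph is Hamiltonian if and only if
\[
g(G)\ge K=\Bigl\lceil\bigl(p-p/(2n)\bigr)^{p^3/2}\Bigr\rceil .
\]
The integer $K$ is computable in polynomial time.

(ii) Start from a graph $F$ on $f$ vertices as in Proposition \ref{prop:np}(b). Replace every vertex $u$ by a marked edge $u'u''$. Replace every edge $uw$ by the four unmarked edges between $\{u',u''\}$ and $\{w',w''\}$. Add two terminals, each joined to all $2f$ vertices by unmarked edges. Call this graph $N_1$.

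If $F$ is Hamiltonian, some path between the terminals contains all $f$ marked edges. Conversely, suppose that a path between the terminals misses $a$ marked edges. Deleting the terminals and the ends of those edges leaves at most $2a+1$ subpaths. Contracting the marked edges and adding the $a$ missed vertices gives a cover of $F$ by at most $3a+1$ disjoint paths. So in the negative case every path between the terminals has at most $\eta f$ marked edges, where $\eta=1-\delta/4$.

We amplify this gap by substitution, as in \cite{KMR}. Let $N_{i+1}$ arise from $N_1$ by replacing each marked edge with a copy of $N_i$, attached at its terminals. Then $N_i$ has $f^i$ marked edges. Let $H$ be $N_i$ with an unmarked edge added between the terminals. In the positive case $\theta=1$.

In the negative case, induction shows that a path between the terminals of $N_i$ has at most $(\eta f)^i$ marked edges. For $i\ge2$, a cycle either lies inside one copy of $N_{i-1}$, or crosses at most $f$ copies from terminal to terminal. By induction it has at most $f(\eta f)^{i-1}$ marked edges. Hence $\theta\le\eta^{i-1}$.

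The number $n$ of edges of $H$ satisfies $f^i\le n\le f^{O(i)}$. So Lemma \ref{lem:reduce} gives $\rho\ge1/2$ in the positive case and $\rho\le2\eta^{i-1}$ in the negative case. For large $i$ the two resulting bounds on $g(G)$ differ by the factor
\begin{equation}\label{eq:gap}
(\eta^{1-i}/4)^{p^3/2}\ge(\eta^{1-i}/4)^{m/6} .
\end{equation}
A large constant $i$ makes this greater than $\alpha^{2m}$, and the reduction then runs in polynomial time.

(iii) Take $i=\lceil(\log f)^{1/\varepsilon}\rceil$. The reduction runs in quasi-polynomial time, and $\log m=O(i\log f)=O(i^{1+\varepsilon})$. Hence $(\log m)^{1-\varepsilon}=o(i)$, so \eqref{eq:gap} exceeds the square of the approximation factor.
\end{proof}

For the last theorem we use a tree of triangles. Tatakis and Thoma \cite{TT} used graphs of this kind to separate the degrees of Graver basis elements from those of circuits.

\begin{proof}[Proof of Theorem \ref{thm:circuits}]
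Let $H_0$ be a triangle. Obtain $H_k$ from $H_{k-1}$ by attaching a new triangle at every vertex of degree two. Let $A$ be the undirected incidence matrix of $H_k$, where $k\ge1$. It has $n=9\cdot2^k-6$ columns.

Give the value $(-1)^i$ to the edges of the triangles at depth $i$. Then change the sign of the edge opposite the attaching vertex in each triangle at depth $k$. This defines $x\in\ker_\Z(A)$ with all entries $\pm1$.

Let $z\sqsubseteq x$ be a kernel vector. It uses all or none of the edges of each triangle at depth $k$. If $z$ uses all or none of a triangle, then it correspondingly uses both or neither of the two adjacent edges of the parent triangle. A parent has at least two children, so it too is used entirely or not at all. By induction $z=0$ or $z=x$. Thus $x\in\G(A)$, and in particular $A$ is connected.

Put $q=\lceil(\log n)^4\rceil$. For each $a$, the lift of $x$ on the copies numbered $a$ lies in $\G(A[q])$. The inequality of arithmetic and geometric means then gives $E(A[q])\ge n^{nq/2}$. For large $k$, Theorem \ref{thm:formula} yields
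\[
g(A[q])\ge C^{-nq}n^{nq/2}=(nq)^{(1/2-o(1))nq}.
\]

On the other hand, all cycles of $H_k$ are triangles and all its paths have length $O(k)$. So every circuit of $A$ has squared Euclidean norm $O(\log n)$. A circuit of $A[q]$ is a difference, or a circuit of $A$ placed on one copy of each of its columns. By Proposition \ref{prop:had}, a primitive relation on circuits of $A[q]$ has length at most $(nq+1)(C_4\log n)^{nq/2}$.

Now replace every edge of the multigraph with matrix $A[q]$ by a path of length three. This replaces each coordinate $z_j$ of a kernel vector by $(z_j,-z_j,z_j)$. It therefore preserves Graver basis elements, circuits and their relations. The resulting graph is simple and non-bipartite, has $m=3nq$ edges, and satisfies both bounds when $k$ is large.
\end{proof}

\section{Discussion}\label{sec:disc}

Proposition \ref{prop:SS} expresses $g(A)$ through a second Graver basis computation on top of $\G(A)$. For connected matrices with enough repeated columns, Theorem \ref{thm:formula} replaces that computation, up to a factor $C^m$, by a convex program in the variables $\lambda_j^{-2}$. For a digraph, testing its constraints means finding a cycle of largest weight. This accounts for the hardness in Theorem \ref{thm:hard}.

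Some hypothesis like repetition is necessary for the lower bound, as Example \ref{ex:cycle} shows. In our proof the polylogarithmic number of copies pays for making the group cyclic and for equalizing the multiplicities. We do not know how far it can be reduced. For general $2$-connected digraphs, a natural candidate to replace $E$ is the largest determinant of a basis of cycles. We have not shown that it is within a factor $C^m$ of the Graver complexity.

The graphs in our reductions have unbounded degree, so the case of bounded degree is not settled here. We also do not know whether the problem in Theorem \ref{thm:hard}(i) belongs to NP. It would if the Graver complexity of every bipartite graph were attained by a primitive relation on circuits. Theorem \ref{thm:circuits} rules this out only for non-bipartite graphs.

\end{document}
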